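\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Limits of testing a common leading eigenvector of multilayer networks without a rank assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layers of a multilayer network are often modelled as sharing an invariant subspace. Yuan and Yao gave a test of this hypothesis for rank-one layers on $n$ nodes. For evenly spread weights, their theory needs a degree parameter $\rho$ with $1\ll\rho\ll\sqrt n$, and their statistic measures squared distance on the scale $1/(\rho\sqrt n)$. We determine how far this scale survives when the rank is unrestricted and the hypothesis is that the leading eigenvectors agree. We consider a fixed number $L$ of independent layers. Each has leading eigenvalue at least $\rho$, a constant relative spectral gap, and edge probabilities at most a constant multiple of their average. If $L\rho$ stays above one by a fixed margin and $\rho\le n/4$, the minimax squared separation has order $1/(\rho\sqrt n)+1/n$. If $L\rho$ stays below one by a fixed margin and $\rho\sqrt n\to\infty$, no test attains $1/(\rho\sqrt n)$. In this subcritical regime the separation tends to zero exactly when $\rho=n^{-o(1)}$, and we find its logarithmic asymptotics. For $\rho=(\log n)^{-s}$ with $s>0$, it equals $n^{-1/(2+2s)+o(1)}$.
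\end{abstract}

\noindent{\bf MSC2020 subject classifications:} 62C20; 05C80.\\
{\bf Keywords:} multilayer graphs, common subspace, minimax lower bound, phase transition.

\section{Introduction}

A multilayer network records several kinds of relation among the same individuals, with one graph for each kind. The layers usually differ in density and in fine structure, so a joint analysis needs some feature that they share. A standard choice is an invariant subspace of the matrices of edge probabilities. Estimation of such a subspace has been studied in \cite{Arroyo21,ZT22,A26}, among others.

Yuan and Yao \cite{YY24} posed the problem of testing whether the subspace is shared. In their model, layer $l$ has the rank-one probability matrix $\rho_lW_lW_l^\top$, and the null hypothesis is $W_1=\dots=W_L$. When the entries of $W_l$ are $O(n^{-1/2})$, their conditions read $\rho_l=\omega(1)$ and $\rho_l=o(\sqrt n)$. Their Weighted Degree Difference Test (WDDT) is then consistent against fixed separations. Its statistic estimates $\sum_l\|W_l-W_1\|^2$ with null fluctuations of order $1/(\rho\sqrt n)$, where $\rho=\min_l\rho_l$. Yao \cite{Y26} studied an empirical likelihood version by simulation, including experiments with layers of rank two.

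The closest minimax result that we know is due to Brahma, Agterberg and Chen \cite{BAC26}. They test equality of the whole column spaces of two probability matrices of known rank. For fixed rank at least two and $\rho=o(n)$, they prove a lower bound of order $1/(\rho\sqrt n)$ when $\rho=\omega(\log n)$, and they attain it when $\rho=\omega(\sqrt n)$. The two-sample tests of \cite{GGCL20,JKLM24} address the stronger null hypothesis that the probability matrices are equal.

The hypothesis $W_1=\dots=W_L$ is meaningful at any rank, if $W_l$ is taken to be the leading eigenvector of layer $l$. It then says that the layers share their leading one-dimensional invariant subspace, or that they have the same population eigenvector centralities. In this paper, we find the limits of testing it for a fixed number of independent layers with a spectral gap and with edge probabilities $O(\rho_l/n)$. Let $\delta_n^*$ be the smallest squared distance between the $W_l$ that can be detected uniformly over $\rho_l\ge\rho$, and fix $\eta\in(0,1)$.
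\begin{itemize}
\item If $(1+\eta)/L\le\rho\le n/4$, then $\delta_n^*$ has order $1/(\rho\sqrt n)+1/n$.
\item If $\rho\le(1-\eta)/L$ and $\rho\sqrt n\to\infty$, then $\delta_n^*$ has larger order than $1/(\rho\sqrt n)$. It tends to zero exactly when $\rho=n^{-o(1)}$, and in that case we determine $\log\delta_n^*$ asymptotically.
\end{itemize}
Thus the rank assumption can be removed at no cost in order throughout the density range of \cite{YY24}, and that range can hardly be enlarged. Its upper end $\sqrt n$ is a barrier for all tests. Its lower end can be moved down to the constant $1/L$, the threshold for a giant component in the union of the layers, and no further.

The main construction is the subcritical lower bound. It hides the difference between two layers at the end of a chain of binary node attributes, in such a way that no tree of small diameter carries information about it. Several ingredients are borrowed. Imaginary Riesz products, which keep our edge probabilities bounded, come from harmonic analysis \cite{SZ47,B14}. The representation of component counts as conditioned Poisson variables is classical \cite{AT94}. The term $1/n$ rests on the fact, used in \cite{GGCL20}, that independent random perturbations of edge probabilities are invisible in one graph. Our tests count self-avoiding paths, as in \cite{M14,HS17}, and one of them uses a polynomial from the analysis of conjugate gradients \cite{W80}.

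Section \ref{main} gives the model, the theorems and two examples. Section \ref{proofs} contains the proofs. We report no numerical study.

\vskip 3mm
\noindent{\bf Notation:} The symbols $O,o,\omega,\Theta,O_P,o_P$ have their usual meanings, and they are uniform over the parameters under discussion. We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector and $u=\one/\sqrt n$. The Euclidean norm and the operator norm are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A sum over $i_0\ne\dots\ne i_m$ runs over pairwise distinct elements of $[n]$. Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $L,M,\gamma,\alpha,\eta,\xi$ below.

\section{Main result}\label{main}

Fix an integer $L\ge2$ and constants $M>1$ and $\gamma,\alpha\in(0,1)$.

\begin{Definition}[Multilayer graphs of unrestricted rank]\label{model}
For $\rho>0$, let $\mathcal P_n(\rho)$ be the set of tuples $P=(P_1,\dots,P_L)$ of symmetric matrices in $[0,1]^{n\times n}$ such that
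\[
P_l=\rho_l\big(W_lW_l^\top+E_l\big),\qquad E_lW_l=0,\qquad \|E_l\|\le\gamma,\qquad \max_{i,j}P_{l,ij}\le\frac{M\rho_l}{n},
\]
where $\rho_l\ge\rho$ and $W_l\in[0,1]^n$ is a unit vector. We observe symmetric adjacency matrices $A_1,\dots,A_L$ with zero diagonal. The entries $A_{l,ij}$, $i<j$, $l\in[L]$, are independent Bernoulli variables with means $P_{l,ij}$.
\end{Definition}

The leading eigenvalue $\rho_l$ has the order of the average expected degree of layer $l$. The $\rho_l$ are unknown and need not be comparable. Taking $E_l=0$ gives the model of \cite{YY24} with $W_{l,i}\le\sqrt{M/n}$.

Put $\Delta=\max_l\|W_l-W_1\|^2$ and consider
\begin{equation}\label{hyp}
H_0:\ \Delta=0,\qquad\qquad H_1:\ \Delta\ge\delta .
\end{equation}
The risk of a test is its largest type I error plus its largest type II error over $\mathcal P_n(\rho)$. Let $\delta_n^*(\rho)$ be the infimum of those $\delta>0$ for which some test has risk at most $\alpha$. It is at most $2$ and is nonincreasing in $\rho$.

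Our tests are built from the path counts
\[
S(X_1,\dots,X_m)=\frac1n\sum_{i_0\ne\dots\ne i_m}\ \prod_{a=1}^mX_{a,i_{a-1}i_a}.
\]
Let $A_0=\sum_{l=1}^LA_l$ and $P_0=\sum_{l=1}^LP_l$. For a word $w=w_1\cdots w_m$ in the letters $0,\dots,L$, write $S(w)=S(A_{w_1},\dots,A_{w_m})$. The word $l^j$ consists of $j$ copies of $l$. Define
\begin{equation}\label{stat}
T_n=\max_{l\in[L]}\left\{1-\frac{S_{0l}^2}{S_{00}S_{ll}}\right\},\qquad S_{ll'}=S(0^k\,l\,l'\,0^k),\qquad k=\left\lceil\frac{2\log n}{\log(2/(1+\gamma))}\right\rceil,
\end{equation}
with $T_n=0$ if a denominator vanishes. The $k$ edges on either side perform power iteration in the union of the layers. The two middle edges check whether the result is an eigenvector of layer $l$.

\begin{Theorem}\label{super}
Fix $\eta\in(0,1)$. For all large $n$ and all $(1+\eta)/L\le\rho\le n/4$,
\[
c\left(\frac1{\rho\sqrt n}+\frac1n\right)\le\delta_n^*(\rho)\le C\left(\frac1{\rho\sqrt n}+\frac1n\right).
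\]
\end{Theorem}

The upper bound is attained by rejecting for large $T_n$, together with a preliminary test for separations of constant order. The lower bound shows that degrees beyond $\sqrt n$ bring no further gain in order. The behaviour changes when $L\rho<1$.

\begin{Theorem}\label{sub}
Fix $\eta\in(0,1)$ and $\xi\in(0,\eta/2]$. There is a constant $k_0$ such that, for all large $n$, all $\rho>0$ with $\lambda=L\rho\le1-\eta$, and all integers $k_0\le k\le\log n$,
\[
c\min\left\{\Big(\frac ck\Big)^k,\ \frac1{\sqrt n\,(1+\xi)^k\lambda^k}\right\}
\le\delta_n^*(\rho)\le
\Big(\frac Ck\Big)^k+\frac{e^{C\sqrt k}}{\sqrt n\,\lambda^{k+1}}.
\]
\end{Theorem}

On each side, the first term is the separation that can be hidden from paths with about $2k$ edges. The second is the noise level of the counts of such paths. Balancing them gives the following.

\begin{Corollary}\label{cor}
Let $\rho=\rho(n)$ and $\lambda=L\rho$, and suppose $\limsup\lambda<1$.
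\begin{enumerate}
\item[(a)] If $\rho\sqrt n\to\infty$, then $\delta_n^*(\rho)=\omega\big(1/(\rho\sqrt n)\big)$.
\item[(b)] $\delta_n^*(\rho)\to0$ if and only if $\log(1/\rho)=o(\log n)$.
\item[(c)] If $\log(1/\rho)=o(\log n)$ and $k_n$ solves $k_n\log(k_n/\lambda)=\frac12\log n$, then
\[
\delta_n^*(\rho)=k_n^{-(1+o(1))k_n}\qquad\text{and}\qquad \sqrt n\,\delta_n^*(\rho)=\lambda^{-(1+o(1))k_n}.
\]
\end{enumerate}
In particular, for constant $\lambda<1$ and for constant $s>0$,
\[
\delta_n^*(\lambda/L)=\frac1{\sqrt n}\exp\left\{\Big(\frac12+o(1)\Big)\frac{\log(1/\lambda)\log n}{\log\log n}\right\},
\qquad
\delta_n^*\big((\log n)^{-s}\big)=n^{-\frac1{2+2s}+o(1)}.
\]
\end{Corollary}

Suppose $\rho\sqrt n\to\infty$, $\rho\le n/4$, and $L\rho$ is bounded away from one. By Theorem \ref{super} and Corollary \ref{cor}(a), the scale $1/(\rho\sqrt n)$ is attainable if and only if $L\rho>1$ for large $n$ and $\rho=O(\sqrt n)$. This holds for every $M>1$ and every $\gamma\in(0,1)$, so an arbitrarily small fixed departure from rank one creates both barriers. We do not determine the order of $\delta_n^*$ when $L\rho\to1$. Our tests use the constants of the model and the lower bound $\rho$, and we make no claim about their running time.

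Two examples relate these results to the WDDT.

\begin{Example}
Let $E_l=0$ for all $l$ and $\rho\sqrt n\to\infty$. By (\ref{crude}) below,
\[
\frac{S(1l)^2}{S(11)S(ll)}=\langle W_1,W_l\rangle^2+o_P(1).
\]
So at $\rho=n^{-1/4}$, every fixed separation is detectable if the layers are known to have rank one. By Corollary \ref{cor}(b), this fails without that knowledge.
\end{Example}

\begin{Example}
The WDDT itself is not valid on $\mathcal P_n(\rho)$. Let $L=2$, $M\ge2$, $1\le\rho\le n/4$ and $n$ be even. On the two halves of $[n]$, let $\sqrt{5n/2}\,W$ take the values $2,1$ and let $\sqrt{5n/2}\,V$ take the values $1,-2$. Then $P_1=\rho WW^\top$ and $P_2=\rho(WW^\top+\gamma VV^\top)$ satisfy $H_0$. Expanding the square in the WDDT statistic shows that it equals
\[
\frac2{\sigma_n}\left(1-\frac{S(12)+n^{-1}\sum_{i\ne j}A_{1,ij}A_{2,ij}}{\sqrt{S(11)S(22)}}\right),
\]
where $\sigma_n=o_P(1)$ is the normalization in \cite{YY24}. By (\ref{crude}), the fraction converges in probability to the cosine of the angle between $P_1u$ and $P_2u$. This is a constant less than one, since $\langle u,V\rangle=-1/\sqrt{10}$. Hence the type I error tends to one.
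\end{Example}

\section{Proof of main results}\label{proofs}

We first bound the moments of the path counts. The upper bound of Theorem \ref{sub} comes next, because it supplies the preliminary test for Theorem \ref{super}.

Put $Q_l=P_l/\rho_l$ and $M_1=LM$. Since $\|P_0\|\ge\max_l\rho_l$, the matrices $Q_l$ and $P_0/\|P_0\|$ have entries in $[0,M_1/n]$. If $Q$ is one of them and $W$ is a nonnegative unit leading eigenvector of $Q$, then
\begin{equation}\label{overlap}
\|Q\|_F\le M_1,\qquad 1=W^\top QW\le M_1\langle u,W\rangle^2 .
\end{equation}
We also use that two nonnegative unit vectors at angle $\vartheta$ are at distance between $\sin\vartheta$ and $\sqrt2\sin\vartheta$.

\subsection{Moments of path counts}

\begin{Lemma}\label{path}
Let $X_1,\dots,X_m$ be random symmetric matrices such that the vectors $(X_{1,ij},\dots,X_{m,ij})$, $i<j$, are independent. Let $B_a,\bar B_a$ be deterministic symmetric matrices with $|B_{a,ij}|\le\bar B_{a,ij}\le M_1/n$ and $\|\bar B_a\|\le1$. Suppose that $\E X_{a,ij}=B_{a,ij}$ and $\Var X_{a,ij}\le\bar B_{a,ij}/d_a$ for $i\ne j$, where $d_a>0$. For $0\le a<b\le m$, put
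\[
f_a=B_a\cdots B_1u,\qquad g_b=B_{b+1}\cdots B_mu,\qquad \omega_{ab}=(d_{a+1}\cdots d_b)^{-1/2},
\]
and let $\Omega=\sum_{a<b}\omega_{ab}$. If $m^2\le n$ and $\Omega^2\le n$, then $S=S(X_1,\dots,X_m)$ satisfies
\begin{align}
|\E S-u^\top B_1\cdots B_mu|&\le\sum_{a<b}\Big|\sum_if_{a,i}\,g_{b,i}\,(B_{a+1}\cdots B_b)_{ii}\Big|+\frac{Cm^4}{n^2},\label{bias}\\
\sqrt{\Var S}&\le\frac C{\sqrt n}\sum_{a<b}\omega_{ab}\Big(\|f_a\|\|g_b\|+\frac{m^2}n\Big)+\frac{C\Omega^2}n.\label{var}
\end{align}
The term of index $(a,b)$ in (\ref{bias}) is at most $C\|f_a\|\|g_b\|/n$. Consequently,
\begin{equation}\label{crude}
\big(\E(S-u^\top B_1\cdots B_mu)^2\big)^{1/2}\le C\Big(\frac{m^2}n+\frac\Omega{\sqrt n}\Big).
\end{equation}
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{path}:}
The rows of $\bar B_a$ have norm at most $M_1/\sqrt n$. Hence a nonempty product of the $\bar B_a$ has entries at most $M_1^2/n$, and any product applied to $u$ has entries at most $M_1/\sqrt n$. This proves the bound on the terms of (\ref{bias}). It also shows that if $j\ge1$ of the indices $i_0,\dots,i_m$ are fixed, the unrestricted sum of $n^{-1}\prod_a\bar B_{a,i_{a-1}i_a}$ over the others is at most $(M_1^2/n)^j$.

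Let $N$ be the number of pairs $a<b$ with $i_a=i_b$. Then
\[
0\le I[N=0]-1+N\le\binom N2 .
\]
Replacing $I[N=0]$ by $1$ in $\E S$ gives $u^\top B_1\cdots B_mu$, and the term $N$ gives the sum in (\ref{bias}). Two distinct equalities involve $j\in\{3,4\}$ indices and leave $n^{j-2}$ choices for them. So the remainder is $O(m^4/n^2)$.

For the variance, put $Z_a=X_a-B_a$. Then $S-\E S=\sum_{\emptyset\ne I\subset[m]}S_I$, where $S_I$ uses $Z_a$ for $a\in I$ and $B_a$ otherwise. Suppose $I$ consists of $r$ maximal runs of consecutive integers. Write
\[
S_I=\sum_yc(y)\prod_{a\in I}Z_{a,y_{a-1}y_a},
\]
where $y$ assigns distinct nodes to the positions $a-1,a$ with $a\in I$. The entry bounds give $|c(y)|\le(M_1^2/n)^r$. Two terms are orthogonal unless they use the same set of node pairs. Such a set consists of $r$ disjoint paths and arises from at most $2^rr!$ assignments. Therefore
\begin{equation}\label{SI}
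\E S_I^2\le2^rr!\sum_yc(y)^2\prod_{a\in I}\frac{\bar B_{a,y_{a-1}y_a}}{d_a}
\le2^rr!\Big(\frac{M_1^4}n\Big)^r\prod_{a\in I}\frac1{d_a},
\end{equation}
because the product of the $\bar B_a$ along one run sums to at most $n$. The sum of $\prod_{a\in I}d_a^{-1/2}$ over all $I$ with $r$ runs is at most $\Omega^r/r!$. By Minkowski's inequality, the sets with $r\ge2$ contribute at most $C\Omega^2/n$ to (\ref{var}).

Now let $I=\{a+1,\dots,b\}$. Without the requirement that the remaining indices be distinct from each other and from $y$, the coefficient $c(y)$ would be $f_{a,y_a}g_{b,y_b}$. Each of the $O(m^2)$ forbidden equalities accounts for $O(n^{-2})$, by the entry bounds. Thus $c(y)=f_{a,y_a}g_{b,y_b}+O(m^2/n^2)$. The first inequality in (\ref{SI}) gives
\[
(\E S_I^2)^{1/2}\le Cn^{-1/2}\omega_{ab}\big(\|f_a\|\|g_b\|+m^2/n\big),
\]
which proves (\ref{var}). Finally, (\ref{crude}) follows from $\|f_a\|,\|g_b\|\le1$.
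\qed

\subsection{Proof of the upper bound in Theorem \ref{sub}}\label{subupper}

Choose $k_0\ge1$ with $\gamma(4M_1)^{1/(2k_0)}\le(1+\gamma)/2$. In this subsection, let $\rho_0=\max\{\|P_0\|,\lambda\}$. For a word $w$, put $\mu_P(w)=u^\top P_{w_1}\cdots P_{w_m}u$ and $\rho_w=\prod_a\rho_{w_a}$. Consider the $O(k^2)$ words
\[
0^i\,l^j\,0^{i'}\quad(0\le i,i'\le k,\ 0\le j\le2)\qquad\text{and}\qquad l^{2k_0},\qquad l\in[L].
\]
Let $\tau=C_1k^3\lambda^{-k-1}/\sqrt n$ for a large constant $C_1$. Call $P$ \emph{compatible} with the data if $|S(w)-\mu_P(w)|\le\tau\rho_w$ for all these words. The test accepts if and only if some null parameter in $\mathcal P_n(\rho)$ is compatible.

For any constant $C_2$, we may assume that $\tau e^{C_2\sqrt k}$ is below a given small constant. Otherwise the asserted bound exceeds $2$ once $C$ is large. Apply (\ref{crude}) with $X_a=A_{w_a}/\rho_{w_a}$ and $d_a=\rho_{w_a}$, for which $\Omega\le Ck^2\lambda^{-k-1}$. By Chebyshev's inequality and a union bound, the true parameter is compatible with probability at least $1-\alpha/2$. It remains to bound $\Delta$ for a compatible $P$, given that a null parameter $P'$ is also compatible. Primes refer to $P'$.

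First we compare the eigenvalues. We have $|\mu_P(w)-\mu_{P'}(w)|\le\tau(\rho_w+\rho'_w)$. For $w=l^{2k_0}$, (\ref{overlap}) gives $\mu_P(w)\ge\rho_w/M_1$, while $\mu_{P'}(w)\le\rho'_w$. Hence
\begin{equation}\label{ratio}
(\rho_l/\rho_l')^{2k_0}\le4M_1.
\end{equation}
The word $0^{2k}$ gives $(\rho_0/\rho_0')^{2k}\le4M_1$ in the same way if $\rho_0=\|P_0\|$. If $\rho_0=\lambda$, this inequality is trivial. So for all our words,
\begin{equation}\label{close}
|\mu_P(w)-\mu_{P'}(w)|\le C\tau\rho_w'.
\end{equation}

Next we construct an approximate common eigenvector. Let $W'$ be the common leading eigenvector of $P'$. Then $\rho_0'=\sum_l\rho_l'$, and $P_0'/\rho_0'$ has eigenvalue $1$ at $W'$. Its other eigenvalues, ordered as $|\nu_1|\ge|\nu_2|\ge\cdots$, satisfy $|\nu_j|\le\gamma$ and $\sum_j\nu_j^2\le M_1^2$. Put
\[
q(z)=\prod_{j=1}^k\frac{z-\nu_j}{1-\nu_j}.
\]
The absolute values of its coefficients sum to at most $\exp(C\sum_{j\le k}|\nu_j|)\le e^{C\sqrt k}$. Also $q(1)=1$, and $q(\nu_i)=0$ for $i\le k$. For $i>k$, the inequality of arithmetic and geometric means gives
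\[
|q(\nu_i)|\le\prod_{j\le k}\frac{2|\nu_j|}{1-\gamma}\le(C/k)^{k/2}.
\]
Thus $v'=q(P_0'/\rho_0')u$ satisfies $\|v'\|^2\ge1/M_1$ and $\|(P_l'/\rho_l'-I)v'\|^2\le4(C/k)^k$.

Let $v=q(P_0/\rho_0')u$. The quantities $\|v\|^2$ and $\|(P_l/\rho_l'-I)v\|^2$ are linear combinations of the $\mu_P(w)/\rho_w'$, with coefficients of total size at most $e^{C\sqrt k}$. By (\ref{close}),
\[
\|v\|^2\ge\frac1{2M_1},\qquad \|(P_l/\rho_l'-I)v\|^2\le\epsilon:=4(C/k)^k+\tau e^{C\sqrt k}.
\]
By (\ref{ratio}), the eigenvalues of $P_l/\rho_l'$ on $W_l^\perp$ are at most $(1+\gamma)/2$. So the component of $v$ orthogonal to $W_l$ has squared norm at most $C\epsilon$, for every $l$. It follows that $\Delta\le C\epsilon$, which is the required bound.
\qed

\subsection{Proof of Theorem \ref{super}}

Write $\varepsilon_n=1/(\rho\sqrt n)+1/n$.

\medskip\noindent{\bf Upper bound.}
Let $\delta_0$ be a small constant. Use Section \ref{subupper} with $\lambda=1/2$, a large fixed $k$, and $\alpha/2$ in place of $\alpha$. Since $\mathcal P_n(\rho)\subset\mathcal P_n(1/(2L))$, this gives a test with risk at most $\alpha/2$ against $\Delta\ge\delta_0$. We reject if that test rejects or if $T_n>C_3\varepsilon_n$. It suffices to study $T_n$ when $\Delta\le\delta_0$.

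From now on, $k$ is as in (\ref{stat}), $\rho_0=\|P_0\|$, $Q_0=P_0/\rho_0$, $\bar\rho=\sum_l\rho_l$ and $\gamma_1=(1+\gamma)/2$. We have $W_1^\top P_0W_1\ge(1-2\Delta)\bar\rho$ and $P_0\succeq-\gamma\bar\rho I$. For unit $x\perp W_1$, we have $x^\top P_0x\le(\gamma+\Delta)\bar\rho$. Hence, for small $\delta_0$, $\rho_0\ge1+\eta/2$ and the nonleading eigenvalues of $Q_0$ lie in $[-\gamma_1,\gamma_1]$. Let $W_0$ be the nonnegative unit leading eigenvector of $Q_0$. Since $\|(P_0-\bar\rho I)W_1\|\le2\bar\rho\sqrt\Delta$, we get $\|W_l-W_0\|\le C\sqrt\Delta$ for all $l$.

Put $t_l=W_0^\top Q_lW_0\in[1/2,1]$ and $h_l=Q_lW_0-t_lW_0$. Then $\|h_l\|^2$ is the variance of the spectral measure of $Q_l$ at $W_0$. This measure has mass $\langle W_0,W_l\rangle^2$ at $1$ and the rest in $[-\gamma,\gamma]$. So $\|h_l\|^2\ge c\|W_l-W_0\|^2$, and
\begin{equation}\label{signal}
\max_l\|h_l\|^2\ge c\Delta,\qquad h_l=0\ \text{ under }H_0.
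\end{equation}
By the choice of $k$, the vector $v=Q_0^ku$ is within $n^{-2}$ of $\kappa W_0$, where $\kappa=\langle u,W_0\rangle\ge M_1^{-1/2}$.

Let $s_{ll'}=S_{ll'}/(\rho_0^{2k}\rho_l\rho_{l'})$. Reversing paths shows that $s_{0l}=s_{l0}$. Fix $l\in[L]$ and put $D=s_{ll}-2t_ls_{0l}+t_l^2s_{00}$ and $F=s_{0l}-t_ls_{00}$. Then
\begin{equation}\label{ident}
1-\frac{S_{0l}^2}{S_{00}S_{ll}}=\frac{D}{s_{ll}}-\frac{F^2}{s_{00}s_{ll}}.
\end{equation}
In Lemma \ref{path}, take $m=2k+2$, $d_a=\rho$ for the two middle factors, and $d_a=\rho_0$ for the others. As $\rho\ge1/L$ and $\rho_0\ge\max\{\rho,1+\eta/2\}$, we have $\Omega\le Ck/\sqrt\rho$. By (\ref{crude}),
\begin{equation}\label{easy}
s_{00}=\kappa^2+o_P(1),\qquad s_{ll}=\kappa^2\|Q_lW_0\|^2+o_P(1),\qquad F^2=O_P\Big(\frac{k^2}{n\rho}+\frac{k^4}{n^2}\Big)=o_P(\varepsilon_n).
\end{equation}

The term $D$ needs the finer bounds. We have $D=4S(X,\dots,X,Y,Y,X,\dots,X)$, where $X=A_0/\rho_0$ and $Y=(A_l/\rho_l-t_lX)/2$. The lemma applies to $Y$ with $B=(Q_l-t_lQ_0)/2$ and $\bar B=(Q_l+Q_0)/2$. The main term is $4\|Bv\|^2=\kappa^2\|h_l\|^2+O(n^{-2})$. Let $\beta=\|h_l\|+n^{-2}$, so that $\|Bv\|\le\beta$. We split the pairs $a<b$ into two groups.

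If $a\ge k+1$ or $b\le k+1$, then $\|f_a\|\|g_b\|\le\beta$. These pairs contribute $O(k^2\beta/n)$ to (\ref{bias}) and $O(k\beta/\sqrt{n\rho})$ to (\ref{var}). Both are $o(\beta\sqrt{\varepsilon_n})$.

The other pairs are $a=k-i$, $b=k+2+j$ with $0\le i,j\le k$. For them, $\omega_{ab}=\rho^{-1}\rho_0^{-(i+j)/2}$, so they contribute $O(1/(\rho\sqrt n))$ to (\ref{var}). For (\ref{bias}), note that $\|Q_0^j-W_0W_0^\top\|\le\gamma_1^j$, and hence $\|BQ_0^j\|_F\le\beta+C\gamma_1^j$. The entries of $f_a$ and $g_b$ are $O(n^{-1/2})$. So their contribution is at most
\[
\frac Cn\sum_{i,j=0}^k\|Q_0^iB\|_F\|BQ_0^j\|_F\le\frac Cn(1+k^2\beta^2).
\]
The remaining terms of (\ref{bias}) and (\ref{var}) are $o(\varepsilon_n)$. Altogether,
\[
D=(\kappa^2+o_P(1))\|h_l\|^2+O_P(\varepsilon_n).
\]
By (\ref{signal})--(\ref{easy}), $T_n=O_P(\varepsilon_n)$ under $H_0$, and $T_n\ge c\Delta-O_P(\varepsilon_n)$ whenever $\Delta\le\delta_0$. Choosing $C_3$ large, and then the constant of the theorem large, proves the upper bound.

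\medskip\noindent{\bf Lower bound.}
We use the standard reduction to two priors on $\mathcal P_n(\rho)$. Suppose the first is supported on $H_0$ and the second has $\Delta\ge\delta$ with probability $1-o(1)$. If the two laws of the data are within total variation distance $(1-\alpha)/2$, then $\delta_n^*(\rho)\ge\delta$ for large $n$.

Choose $\sigma_0\in(0,1/2]$ with $\sigma_0/(1-\sigma_0)\le\gamma$ and $(1+\sigma_0)/(1-\sigma_0)\le M$. Consider a symmetric matrix
\begin{equation}\label{flat}
p(\one\one^\top+H),\qquad 0<p\le1/2,\qquad \max_{i,j}|H_{ij}|\le\sigma'\le\sigma_0 .
\end{equation}
By Weyl's inequality, its leading eigenvalue is at least $(1-\sigma')np$ and its other eigenvalues are at most $\sigma'np$ in absolute value. So it is an admissible layer in Definition \ref{model} if $(1-\sigma')np\ge\rho$.

Take $p=2\rho/n$. Under the null prior, all layers equal $p\one\one^\top$. Each alternative prior replaces layer $2$ by a random matrix of the form (\ref{flat}).

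For the term $1/n$, let $H=\sigma_0Z$, where $Z$ is symmetric, has zero diagonal, and has independent uniform signs above the diagonal. The law of the data is then exactly the null law. Let $\Pi=I-uu^\top$. Then
\[
p\sigma_0\|\Pi Zu\|=\|\Pi(P_2-\rho_2I)(u-W_2)\|\le3np\|u-W_2\|.
\]
Second moments give $\|Zu\|^2=n+O_P(\sqrt n)$ and $u^\top Zu=O_P(1)$. Hence $\Delta\ge\sigma_0^2/(10n)$ with probability tending to one.

For the term $1/(\rho\sqrt n)$, we use the usual random sign prior. Let $\zeta_{2i-1}=-\zeta_{2i}$ be independent uniform signs, with $\zeta_n=0$ if $n$ is odd. Put $P_2=p(\one+s\zeta)(\one+s\zeta)^\top$, where $s^2=c_1/(\rho\sqrt n)$. Then $\Delta\ge s^2/3$. For an independent copy $\zeta'$ and $U=\langle\zeta,\zeta'\rangle$,
\[
\sum_{i<j}H_{ij}H_{ij}'=(n-2)s^2U+\tfrac12s^4(U^2-\|\zeta\|^2)\le\tfrac32ns^2|U|.
\]
The second moment of the likelihood ratio is therefore
\[
\E\prod_{i<j}\Big(1+\frac p{1-p}H_{ij}H_{ij}'\Big)\le\E\exp\big(6c_1|U|/\sqrt n\big).
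\]
Since $U$ is twice a sum of $\lfloor n/2\rfloor$ independent signs, this is arbitrarily close to one for small $c_1$. The two bounds together prove the theorem.
\qed

\subsection{Proof of the lower bound in Theorem \ref{sub}}

Put $d=k+1$ and $\lambda_1=(1+\xi)\lambda\le1-\eta/2$. We shall choose a small constant $\sigma>0$, and then a small constant $c_1\in(0,1)$. Define $a>0$ by
\begin{equation}\label{adef}
a^{2d}=\min\big\{(\sigma^2/d)^d,\ c_1n^{-1/2}\lambda_1^{-k}\big\}.
\end{equation}
Since $(\sigma^2/d)^d\ge(c/k)^k$, it suffices to prove $\delta_n^*(\rho)\ge ca^{2d}$. Theorem \ref{super} gives $\delta_n^*(\rho)\ge\delta_n^*(1)\ge cn^{-1/2}$. So we may assume $a^{2d}\ge n^{-1/2}$.

\medskip\noindent{\bf The two priors.}
A node type is a vector $x=(x_1,\dots,x_d)\in\{-1,1\}^d$. Set $x_0=1$ and $x_J=\prod_{j\in J}x_j$. Integrals over types are with respect to the uniform probability measure. With $b=a/\sigma\le d^{-1/2}$, define
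\[
R(x,y)=\operatorname{Im}\prod_{j=1}^d\big(1+\sqrt{-1}\,b\,x_{j-1}y_j\big)
=\sum_{J\subset[d],\ |J|\text{ odd}}(-1)^{(|J|-1)/2}\,b^{|J|}\,x_{J-1}\,y_J,
\]
where $J-1=\{j-1:j\in J\}$. Then $|R|\le(1+b^2)^{d/2}<2$. Put
\[
K(x,y)=1+\sigma R(x,y)+\sigma R(y,x),\qquad\text{so that}\quad|K-1|\le4\sigma .
\]
Only sets $J$ of odd size occur in $R$, and so, with $x_{d+1}=0$,
\begin{equation}\label{jacobi}
\int K(x,y)\,dy=1+ax_1,\qquad\int K(x,y)y_j\,dy=a(x_{j-1}+x_{j+1}),\quad j\in[d].
\end{equation}
Let $x^*$ be $x$ with its last sign reversed. Under prior $h=0$, set $K_l=K$ for all $l$. Under prior $h=1$, change $K_2$ to $K_2(x,y)=K(x^*,y^*)$. Given types $x^1,\dots,x^n$, let
\[
P_{l,ij}=\frac{pK_l(x^i,x^j)}{1+pK_l(x^i,x^j)},\qquad p=\frac{\rho}{(1-5\sigma)n}.
\]
These matrices have the form (\ref{flat}) with $\sigma'=5\sigma$, so $P\in\mathcal P_n(\rho)$ for all types. When $h=0$, the layers have the same probability matrix and $H_0$ holds. We take $\sigma$ small enough that $Lnp(1+4\sigma)\le\lambda_1$.

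Let $\theta=L(n-1)pa\le a$. Under prior $h$, the types have joint density proportional to
\[
F_h=\prod_{l=1}^L\prod_{i<j}\frac{1+pK_l(x^i,x^j)}{1+p}\ \prod_{i=1}^ne^{-\theta x_1^i}.
\]
This density cancels the contribution of absent edges to the likelihood. Regard the data as a multigraph $G$ on $[n]$ whose edges are coloured by their layers. Its law under prior $h$ is
\begin{equation}\label{gibbs}
\mathbb Q_h(G)\propto\prod_{\Gamma}p^{\ell(\Gamma)}t_h(\Gamma),\qquad
t_h(\Gamma)=\int\prod_{v\in\Gamma}(1-\beta x_1^v)\prod_{(\{v,v'\},l)\in\Gamma}K_l(x^v,x^{v'})\,dx.
\end{equation}
Here $\Gamma$ runs over the components of $G$, $\ell(\Gamma)$ is the number of edges, and $\beta=\tanh\theta\in[0,a]$. Since $1-\beta x_1$ is a probability density,
\begin{equation}\label{tbound}
(1-4\sigma)^{\ell(\Gamma)}\le t_h(\Gamma)\le(1+4\sigma)^{\ell(\Gamma)}.
\end{equation}

The lower bound follows from the next two lemmas and the reduction to two priors.

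\begin{Lemma}\label{sep}
If $\sigma$ is small enough, then under prior $1$, $\Delta\ge a^{2d}/4$ with probability $1-o(1)$.
\end{Lemma}

\begin{Lemma}\label{tv}
If $\sigma$ and then $c_1$ are small enough, the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is at most $(1-\alpha)/2$ for large $n$.
\end{Lemma}

For Lemma \ref{sep} we need an exponential inequality for degenerate $U$-statistics.

\begin{Proposition}[{\cite[Proposition 2.3]{AG93}}]\label{ustat}
Let $x^1,\dots,x^n$ be independent and identically distributed. Let $f$ be bounded and symmetric, with $\E f(x,x^1)=0$ for all $x$. There are absolute constants $c',C'>0$ such that, for all $t>0$,
\[
\mathbb P\Big(\Big|\frac1n\sum_{i<j}f(x^i,x^j)\Big|>t\Big)\le C'\exp\big(-c't/\|f\|_\infty\big).
\]
\end{Proposition}

\noindent{\bf Proof of Lemma \ref{sep}:}
Let $\widetilde K_l=K_l-1-a(x_1+y_1)$. This kernel is bounded by $6\sigma$. By (\ref{jacobi}) and $d\ge2$, it integrates to zero in each variable. The choice of $\theta$ gives
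\[
\log F_1=p\sum_l\sum_{i<j}\widetilde K_l(x^i,x^j)+O(1).
\]
For independent uniform types, Jensen's inequality gives $\E F_1\ge c$. Since $Lnp\le1$, Proposition \ref{ustat} gives $\E F_1^2\le C$ for small $\sigma$. By the Cauchy--Schwarz inequality, it is enough to prove the lemma for independent uniform types.

By (\ref{jacobi}), $K$ acts on the orthonormal functions $x_0,\dots,x_d$ as a tridiagonal matrix with diagonal $(1,0,\dots,0)$ and off-diagonal entries $a$. Let $\nu\ge1$ be its leading eigenvalue and $(w_0,\dots,w_d)$ its positive unit eigenvector. Then $w_0^2\ge\nu-2a\ge1/2$ and $w_1\le2a$. Hence $\nu=1+aw_1/w_0\le1+3a^2$. Also $\nu w_j\ge aw_{j-1}$ and $da^2\le\sigma^2$, so
\[
w_d\ge w_0(a/\nu)^d\ge a^d/2.
\]

The eigenfunction $\phi(x)=\sum_jw_jx_j$ satisfies $|\phi|=|K\phi|/\nu\le2$. Let $\Phi_i=\phi(x^i)/\sqrt n$. A second moment calculation and the relation $P_{1,ij}/p=K(x^i,x^j)+O(1/n)$ give
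\[
\Big\|\frac{P_1}{np}\Phi-\nu\Phi\Big\|+\big|\|\Phi\|-1\big|+|\langle u,\Phi\rangle-w_0|=O_P(n^{-1/2}),
\]
uniformly in $d$. The nonleading eigenvalues of $P_1/(np)$ are at most $5\sigma$ in absolute value. Thus $\|W_1-\Phi\|=O_P(n^{-1/2})$, the sign being fixed by $w_0>0$. In the same way, $\|W_2-\Phi^*\|=O_P(n^{-1/2})$ for $\Phi_i^*=\phi((x^i)^*)/\sqrt n$. The lemma follows because $\|\Phi-\Phi^*\|=2w_d\ge a^d\ge n^{-1/4}$.
\qed

\medskip
The proof of Lemma \ref{tv} rests on the following estimate for trees.

\begin{Lemma}\label{tree}
Let $\Gamma$ be an edge-coloured tree with $m$ nodes. If $\Gamma$ has no path with $2k$ edges, then $t_0(\Gamma)=t_1(\Gamma)$. In all cases,
\[
|t_1(\Gamma)-t_0(\Gamma)|\le2m^3e^{3\sigma m}a^{2d}.
\]
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{tree}:}
Expand the integrand of $t_0(\Gamma)$ into monomials. A term is specified by a set $U$ of nodes, a set $F$ of edges with orientations, and a set $J\subset[d]$ of odd size for each edge of $F$. A node $v\in U$ carries the variable $x_1^v$. An edge from $v$ to $v'$ carries the variables in $x^v_{J-1}x^{v'}_J$. The coefficient of the term is at most $a^{|U|+|F|}$ in absolute value. The term has nonzero integral only if every $x_j^v$ with $j\ge1$ occurs an even number of times. Call such a term balanced.

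Given $U$ and the oriented set $F$, at most one choice of the sets $J$ is balanced. To see this, root the tree and work up from the leaves. At a node $v$, balance determines which variables $x^v_j$, $j\ge1$, are carried by the edge to its parent. If $v$ is the head of that edge, this determines $J$. If $v$ is the tail, it determines $J\setminus\{1\}$, and the odd size of $J$ decides whether $1\in J$.

Passing from $t_0$ to $t_1$ only changes the signs of some terms that contain a variable $x_d^v$. Consider a balanced term that contains $x_d^v$. Since $d\ge2$, two different edges at $v$ carry it. Starting at level $d$, walk away from $v$ along each of these edges. Crossing an edge from head to tail lowers the level by one, and crossing it from tail to head raises the level by one. Stop if the level reaches $0$. On arrival at a node $v'$ at level $j\ge1$, the edge just crossed carries $x_j^{v'}$. By balance, either another edge carries $x_j^{v'}$, and we continue along it, or $j=1$ and $v'\in U$, and we stop.

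Because $\Gamma$ is a tree, this produces two paths that meet only at $v$. Each has at least $d-1=k$ edges. This proves the first assertion.

There are at most $m^3$ choices for $v$ and the two endpoints. Fix them, and consider one of the paths, with $s$ edges of which $r$ raise the level. Either $s=d+2r$, or $s=d-1+2r$ and the endpoint lies in $U$. So $s$ determines both the case and $r$. Summing over the orientations of this path, and including the factor for the endpoint in the second case, gives weight at most
\[
\binom sra^{d+2r}\le a^d(1+a^2)^s\le a^d(1+2a)^s .
\]
Every other edge contributes a factor at most $1+2a$, and every other node at most $1+a$. The terms that can change sign thus have total weight at most $m^3a^{2d}e^{3am}$. Since $a\le\sigma$, the lemma follows.
\qed

\medskip\noindent{\bf Proof of Lemma \ref{tv}:}
In this proof, $C_\eta$ and $c_\eta$ depend on $\eta$ only, and not on $\sigma$ or $c_1$. Let $m_0=\lceil\log^2n\rceil$, and let $\mathcal E$ be the event that all components have at most $m_0$ nodes. Given the types, the union of the layers is dominated by an Erd\H os--R\'enyi graph with edge probability $(1-\eta/2)/n$. The components of that graph have size $O(\log n)$ with probability tending to one \cite{ER60}. So $\mathbb Q_h(\mathcal E)=1-o(1)$, and it suffices to compare the laws conditioned on $\mathcal E$.

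\smallskip
\emph{Step 1: Poisson representation.}
Let $\Gamma$ range over the connected coloured multigraphs on $[m]$, $1\le m\le m_0$, and write $|\Gamma|=m$. Let $N_\Gamma$ count the components of $G$ that become $\Gamma$ under the increasing relabelling of their nodes. By (\ref{gibbs}), $G$ is uniform given these counts, under both laws. The number of graphs with given counts is $n!/\prod_\Gamma(|\Gamma|!^{N_\Gamma}N_\Gamma!)$. Hence, given $\mathcal E$, the $N_\Gamma$ are distributed as independent Poisson variables with means
\[
\mu_h(\Gamma)=\frac{z^{|\Gamma|}p^{\ell(\Gamma)}t_h(\Gamma)}{|\Gamma|!},
\]
conditioned on $\sum_\Gamma|\Gamma|N_\Gamma=n$. This is true for any $z>0$. For both laws, we use the $z$ that solves $\sum_\Gamma|\Gamma|\mu_0(\Gamma)=n$.

Let $\mathcal T(y)=\sum_{m\ge1}m^{m-1}y^m/m!$ be the generating function of rooted labelled trees. It has radius of convergence $1/e$ and satisfies $\mathcal T(te^{-t})=t$ for $t\in[0,1]$. Keep only trees in the equation for $z$, and use (\ref{tbound}) and $Lp(1-4\sigma)\ge\lambda/n$. This gives
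\[
\sum_{m\le m_0}\frac{m^{m-1}}{m!}\Big(\frac{z\lambda}n\Big)^m\le\lambda .
\]
At $z=ne^{-\lambda}$, the left side is $(1-o(1))\lambda$, uniformly in $\lambda\le1-\eta$. Divided by $z$, it is increasing in $z$. Therefore $z\le(1+o(1))ne^{-\lambda}$, and $y:=zLp\le e^{6\sigma}\lambda e^{-\lambda}$. Since $(1+\xi)e^{-\xi(1-\eta)}>1$, for small $\sigma$ we obtain
\begin{equation}\label{ybound}
ye^{30\sigma}\le\lambda_1e^{-\lambda_1}\le(1-\eta/2)e^{-(1-\eta/2)}<1/e.
\end{equation}

By choosing a spanning tree first, we see that at most $L^{m-1}m^{m-2}(Lm^2)^j/j!$ of the $\Gamma$ have $m$ nodes and $m-1+j$ edges. Since $Lpm_0^2=o(1)$, (\ref{tbound}) and (\ref{ybound}) give
\begin{equation}\label{second}
n\le\sum_\Gamma|\Gamma|^2\mu_0(\Gamma)\le2z\sum_{m\ge1}\frac{m^m}{m!}(ye^{4\sigma})^{m-1}\le C_\eta z .
\end{equation}

\smallskip
\emph{Step 2: removing the conditioning.}
The number of isolated nodes has Poisson mean $z$ under both laws. Let $\pi_h$ be the product Poisson law of the other counts, and let $V=\sum_{|\Gamma|\ge2}|\Gamma|N_\Gamma$. The conditioned law of these counts has density proportional to $g(V)$ with respect to $\pi_h$, where
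\[
g(j)=\sqrt z\;\mathbb P\big(\mathrm{Poisson}(z)=n-j\big)\le1 .
\]
Under $\pi_0$, $V$ has mean $n-z$, and its variance is at most $C_\eta z$ by (\ref{second}). Also $z\to\infty$ by (\ref{second}). Chebyshev's inequality and Stirling's formula give $\int g\,d\pi_0\ge c_\eta$. So the total variation distance between the conditioned laws is at most $2/c_\eta$ times that between $\pi_0$ and $\pi_1$. The $\chi^2$-divergence of $\pi_1$ from $\pi_0$ is $e^\Sigma-1$, where
\[
\Sigma=\sum_\Gamma\mu_0(\Gamma)\Big(\frac{t_1(\Gamma)}{t_0(\Gamma)}-1\Big)^2 .
\]
It remains to make $\Sigma$ smaller than a constant that depends only on $\eta$ and $\alpha$.

\smallskip
\emph{Step 3: bounding $\Sigma$.}
For $\Gamma$ with $\ell$ edges, (\ref{tbound}) gives $t_0(t_1/t_0-1)^2\le81\sigma^2\ell^2e^{22\sigma\ell}$. A graph that is not a tree has $\ell=m-1+j$ with $j\ge1$, and $\ell^2\le4^jm^2$. By the count in Step 1, these graphs contribute at most an absolute constant times
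\[
\sigma^2\sum_{m\ge1}\frac{m^{m+2}}{m!}(ye^{22\sigma})^m\le C_\eta\sigma^2 .
\]

For trees, let $\tau_m$ be the number of trees on $[m]$ with a marked directed path of $2k$ edges. Deleting the edges of the path leaves a sequence of $2k+1$ rooted trees. So $\sum_m\tau_mt^m/m!=\mathcal T(t)^{2k+1}$. Use Lemma \ref{tree}, (\ref{tbound}), (\ref{ybound}) and $m^6\le C_\sigma e^{\sigma m}$, where $C_\sigma$ depends only on $\sigma$. The trees contribute at most
\[
\frac{4a^{4d}}{Lp}\sum_mm^6\frac{\tau_m}{m!}(ye^{11\sigma})^m
\le\frac{4C_\sigma na^{4d}}{\lambda}\,\mathcal T(\lambda_1e^{-\lambda_1})^{2k+1}
\le8C_\sigma na^{4d}\lambda_1^{2k}.
\]
By (\ref{adef}), we conclude that $\Sigma\le C_\eta\sigma^2+8C_\sigma c_1^2$. Choosing $\sigma$ and then $c_1$ proves the lemma, and with it Theorem \ref{sub}.
\qed

\subsection{Proof of Corollary \ref{cor}}

Take $\eta$ such that $\lambda\le1-\eta$ for large $n$.

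For (a), fix $\xi=\eta/2$ and $k\ge k_0$. The lower bound in Theorem \ref{sub} gives
\[
\liminf\rho\sqrt n\,\delta_n^*(\rho)\ge c(1-\eta/2)^{1-k},
\]
with $c$ independent of $k$. Let $k\to\infty$.

For (c), note that $k_n\to\infty$ and $k_n=o(\log n)$. Put $X=k_n\log k_n$ and $Y=k_n\log(1/\lambda)$. Both tend to infinity, and $X+Y=\frac12\log n$. Fix $\zeta\in(0,1/6)$ and choose $\xi$ with $\log(1+\xi)\le\zeta\log(1/(1-\eta))$. Apply Theorem \ref{sub} with $k=\lfloor(1+t)k_n\rfloor$, where $t=\pm3\zeta$. Up to bounded additive terms, $\log\delta_n^*+X$ lies between
\[
\min\big\{(-t+o(1))X,\ (t-2\zeta+o(1))Y\big\}\quad\text{and}\quad\max\big\{(-t+o(1))X,\ (t+o(1))Y\big\}.
\]
For large $n$, the choice $t=3\zeta$ places it in $[-4\zeta X,4\zeta Y]$, and $t=-3\zeta$ places it in $[-6\zeta Y,4\zeta X]$. As $\zeta$ is arbitrary, $\log\delta_n^*=-X+o(\min\{X,Y\})$. This gives both formulas. The two special cases follow from $k_n\sim\log n/(2(1+s)\log\log n)$, with $s=0$ for constant $\lambda$.

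For (b), sufficiency follows from (c). Conversely, suppose $\rho\le n^{-\epsilon}$ along a subsequence, for some $\epsilon>0$. Fix $k\ge k_0$ with $k\epsilon>1/2$. Along that subsequence, Theorem \ref{sub} gives $\delta_n^*(\rho)\ge c(c/k)^k$ for large $n$.
\qed

\end{document}
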